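# Joint Cluster Recovery from Inconsistent Views by Damped Whitening

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several data sets describe the same entities, each of them may merge some of the joint clusters. The Khatri–Rao method of Gao, Lubberts and Pensky recovers the joint clusters if every view is clustered consistently. We study views whose errors do not vanish. The number $V$ of views is fixed, and each reports labels through an unknown invertible confusion matrix, independently of the others given the joint cluster. We assume that any two joint clusters differ in at least three views, and that an explicit nondegeneracy gap of the cluster proportions is positive. We give a deterministic algorithm, requiring no initial estimate, that recovers the number $K$ of joint clusters and their configuration, estimates all parameters, and labels the entities with nearly the Bayes error. If the confusion matrices have bounded condition numbers, and the gap and the smallest proportion are inverse polynomial in $K$, then $K^{O(\log\log K)}$ entities and polynomially many real-arithmetic operations on their contingency table suffice. The two conditions on the proportions hold with high probability for random proportions, on every such configuration that contains no isolated saturated orthogonal array. With $q$ clusters per view, $K$ may be as large as $q^{V-2}$, whereas Kruskal-type conditions require $K<q^{V/2}$.

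## 1. Introduction

### 1.1 Background and Motivation

A joint cluster is a combination of view-specific clusters that occurs in the population. Gao, Lubberts & Pensky (2026) recover these combinations with KRAFTY, which takes the transposed Khatri–Rao product of the estimated clustering matrices. For two consistently clustered views and a bounded number of balanced clusters, they show that the errors of the views at most add, and that the scree plot has an elbow at $K$. They leave open whether the joint structure can be used to repair noisy or biased clusterings.

The scree plot cannot do this. The squared singular values of the Khatri–Rao product are the cell counts of the contingency table of reported labels. If each view errs at a constant rate, then combinations that do not occur receive a constant fraction of the entities, and they may receive more than true ones.

If the joint clusters were known, and any two differed in at least three views, one could correct any single wrong label. We show that under the same separation, and a nondegeneracy condition on the proportions, the joint clusters and the noise can be learned together efficiently. The views need not be accurate, and the configuration need not be random or balanced.

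### 1.2 Notations

We write $[m]=\{1,\dots,m\}$. View $v\in[V]$ has $K_v\ge2$ clusters, and $q=\max_vK_v$, $N=\prod_vK_v$. The letter $C$ denotes constants that depend only on $V$ and may change between appearances. The norm $\|\cdot\|$ is Euclidean for tables and spectral for matrices, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the positive semidefinite order.

A table is an element $T$ of $\mathbb R^{K_1}\otimes\dots\otimes\mathbb R^{K_V}$, and $T_{(v)}$ is its unfolding with rows indexed by view $v$. A tuple of matrices $X=(X_1,\dots,X_V)$ acts by $XT=(X_1\otimes\dots\otimes X_V)T$. Operations on tuples are taken view by view, and $\|X\|_F^2=\sum_v\|X_v\|_F^2$. We define
$$\Phi_v(T,X)=T_{(v)}\Big(\bigotimes_{u\ne v}X_u\Big)T_{(v)}^\top .$$
For a positive definite matrix $W$, let $\Delta(W)$ be the smallest $d$ such that $e^{-d}D\preceq W\preceq e^dD$ for some diagonal $D$. Note that $\Delta(W^{-1})=\Delta(W)$.

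### 1.3 The Model

A *configuration* is a set $\mathcal C\subseteq\prod_v[K_v]$ in which every label of every view occurs. Its $K=|\mathcal C|$ elements are the joint clusters. Entity $i\in[n]$ belongs to cluster $z(i)=x\in\mathcal C$ with probability $\pi_x>0$. We regard $\pi$ as a table vanishing off $\mathcal C$ and put $\pi_{\min}=\min_{x\in\mathcal C}\pi_x$.

Given $z(i)=x$, the views report independent labels $y_{iv}\in[K_v]$ with $\mathbb P(y_{iv}=b)=Q_v(b,x_v)$. The numbers $K_v$ are known. The quantities $K$, $\mathcal C$, $\pi$ and the confusion matrices $Q_v$ are unknown. The table $\widehat T$ of relative frequencies of the $y_i$ is the mean row of the KRAFTY matrix, and its expectation is
$$T=Q\pi=\sum_{x\in\mathcal C}\pi_x\,Q_1(:,x_1)\otimes\dots\otimes Q_V(:,x_V).\tag{1}$$
The labels in each view are determined only up to a permutation, and all recovery statements are meant in that sense.

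### 1.4 Related Work

Multi-view mixtures with a general table $\pi$ were studied by Gao, Bien & Witten (2020), and with a sparse table by Carmichael (2020), who uses penalized likelihood. Gu & Xu (2019) give identifiability conditions and a penalized likelihood method for sparse attribute patterns in related latent class models. When all views share one clustering, (1) is the model of Dawid & Skene (1979). It can be learned efficiently from three views by simultaneous diagonalization (Leurgans et al., 1993; Zhang et al., 2016).

Beyond that case, the standard tool is the uniqueness theorem of Kruskal (1977), applied to groups of views (Allman et al., 2009). Lovitz & Petrov (2023) weakened its hypothesis, and Sivan (2026) gave a polynomial-time algorithm under their condition. If the groups have ranks $d_j\le K$, the condition requires $\sum_j(d_j-1)\ge2K-1$. Concavity of the logarithm then gives $K^2<\prod_jd_j\le N$. Algorithms for generic components (Johnston et al., 2023) do not cover (1), because merged clusters share their factors. We use this sharing, and reach $K=q^{V-2}$, which exceeds $N^{1/2}$ for $V\ge5$.

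Our method builds on tensor scaling (Verstraete et al., 2003; Bürgisser et al., 2018) and on the convexity behind it (Kempf & Ness, 1979; Wiesel, 2012). It is known that a support whose points differ in at least two coordinates has diagonal one-view Gram matrices (Franz, 2002). Ribot et al. (2024) study related decompositions for a given inner product. Here the inner products are unknown, and the usual scaling problem may have no solution. We damp the scaling update by an exponent, a device familiar from unbalanced optimal transport (Chizat et al., 2018), and show that the damped solution makes the unknown factors nearly orthogonal. The step that then separates the labels is a spectral form of colour refinement for graphs.

Section 2 describes the algorithm, Section 3 states the guarantees, and Section 4 discusses their limits. The proofs are in the Appendix.

## 2. Methodology

### 2.1 Damped Whitening

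We first look for positive definite matrices $H_v$ such that every $Q_v^\top H_vQ_v$ is diagonal. The whitening update
$$H_v\leftarrow\Phi_v(\widehat T,H)^{-1}\tag{2}$$
squares a small departure from this property. The reason is that two joint clusters differing in view $v$ also differ in two other views, so each off-diagonal term contains two small factors.

The difficulty is to get close in the first place. Update (2) tries to balance all views, which may be impossible. For example, if three views agree on three clusters and a fourth merges two of them, no reweighting balances all four. We therefore minimize
$$\mathcal L(H)=\langle\widehat T,H\widehat T\rangle+\zeta^{-1}\sum_v\operatorname{tr}(H_v^{-\zeta})\tag{3}$$
for a small $\zeta>0$. Setting the derivative in $H_v$ to zero gives the exact coordinate minimizer
$$H_v\leftarrow\Phi_v(\widehat T,H)^{-1/(1+\zeta)}.\tag{4}$$
We show that (3) has a unique minimizer. We also show that (4), started from the unknown correct inner products, never moves far from the diagonal property. Hence the minimizer nearly has this property, and it can be reached from $H=I$.

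### 2.2 The Joint Clustering Algorithm

After whitening, the table $R=H^{1/2}\widehat T/\|H^{1/2}\widehat T\|$ is nearly supported on $\mathcal C$ in unknown orthonormal bases. We find these bases by maintaining an orthogonal decomposition of each $\mathbb R^{K_v}$.

A *candidate* consists of one current subspace per view, with projectors $\widehat\Pi=(\widehat\Pi_w)$, two views $u\ne v$ with $\operatorname{rank}\widehat\Pi_v\ge2$, and an element $Y$ of a fixed orthonormal basis of the symmetric $K_v\times K_v$ matrices. Write $\widehat\Pi[w\to W]$ for the tuple with entry $w$ replaced by $W$, and set
$$X=\widehat\Pi_u\,\Phi_u\big(R,\widehat\Pi[v\to\widehat\Pi_vY\widehat\Pi_v]\big)\,\widehat\Pi_u,\qquad M=\Phi_v\big(R,\widehat\Pi[u\to X]\big).\tag{5}$$
The *score* of the candidate is the largest difference between consecutive eigenvalues of $\widehat\Pi_vM\widehat\Pi_v$ on the range of $\widehat\Pi_v$. Contracting twice in (5) prevents errors from multiplying over successive splits.

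**Algorithm 1. Joint clustering by damped whitening**

**Input:** the table $\widehat T$, numbers $\kappa\ge3$ and $\pi_0>0$, and positive integers $J_1,J_2$.

**Output:** $\widehat K$, $\widehat{\mathcal C}$, $\widehat\pi$, $\widehat Q$ and the clustering function $\hat z$.

1. Set $\zeta=1/(64V^2\log\kappa)$ and $H=I$. Apply (4) $J_1$ times, each time in the view where it lowers $\mathcal L$ most.
2. Perform $J_2$ sweeps, each applying (2) to $v=1,\dots,V$ in turn. Form $R$.
3. Start with the whole space in each view. While some subspace has dimension at least two, take the candidate of highest score. Split the range of its $\widehat\Pi_v$ into the spectral subspaces above and below the corresponding eigenvalue gap.
4. For each resulting line in view $v$, spanned by $o$, rescale $H_v^{-1/2}o$ to have sum one. These vectors are the columns of $\widehat Q_v$. Set $\widehat\pi=\widehat Q^{-1}\widehat T$, $\widehat{\mathcal C}=\{x:\widehat\pi_x>\pi_0/2\}$ and $\widehat K=|\widehat{\mathcal C}|$.
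5. Let $\hat z(i)$ maximize $\widehat\pi_x\prod_v\widehat Q_v(y_{iv},x_v)$ over $x\in\widehat{\mathcal C}$, breaking ties in a fixed order.

We count operations in real arithmetic, with scalar powers, logarithms and symmetric eigendecompositions of order at most $q$ as primitives. Given $\widehat T$, computing the estimates and the labelling rule takes at most $(J_1+J_2)q^C$ operations.

## 3. Theoretical Results

### 3.1 Assumptions

**Assumption 1 (Separation).** Any two elements of $\mathcal C$ differ in at least three views.

**Assumption 2 (Invertible noise).** For all $v$, $\|Q_v\|\le\kappa$ and $\|Q_v^{-1}\|\le\kappa$, where $\kappa\ge3$.

Assumption 1 gives $q\le K\le q^{V-2}$, so a polynomial in $q$ is a polynomial in $K$ and conversely. Reed–Solomon codes attain the upper bound for prime powers $q\ge V$. Assumption 2 allows a view to be wrong more often than right.

A *box* is a product $A=\prod_vA_v$ of nonempty sets of labels, called its sides. It is *occupied* if it meets $\mathcal C$. A *coarsening* is a partition of each $[K_v]$, with at least one part overall that is not a singleton. Its boxes are the products of parts. Given functions $\ell_v:[K_v]\to\mathbb R$, let $p_A$ be the distribution on $\mathcal C\cap A$ proportional to $\pi_x^2\exp\sum_v\ell_v(x_v)$. Define the *gap*
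$$\gamma=\inf\ \max_A\ \max_{u\ne v}\ \max_{b\in A_u,\,a\in A_v}\Big|p_A(x_u=b,x_v=a)-\frac1{|A_u||A_v|}\Big|,\tag{6}$$
where the infimum is over all coarsenings and all $\ell$, and $A$ ranges over the occupied boxes of the coarsening.

**Assumption 3 (Positive gap).** $\gamma>0$.

The gap is small only if some reweighting makes the views nearly pairwise independent inside every box of a coarsening. It does not involve the noise. Suppose that every box with more than one cell has a pair of labels, from two views, that no element of $\mathcal C\cap A$ carries. Then $\gamma\ge q^{-2}$ for all proportions. This covers the Dawid–Skene model, and Section 3.3 treats general configurations.

**Remark 1 (Assumption 3 cannot be dropped).** For a binary linear code $\mathcal C$ and vectors $F_0,F_1$, the identity of MacWilliams (1963) gives
$$\sum_{x\in\mathcal C}2^{-|x|}\bigotimes_vF_{x_v}=\frac1{|\mathcal C^\perp|}\sum_{x\in\mathcal C^\perp}\bigotimes_v\big\{F_0+(-1)^{x_v}F_1/2\big\},$$
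where $|x|$ is the number of ones. Take the Hamming code of length 7, with $F_0=(0.55,0.45)$ and $F_1=(0.25,0.75)$. After normalization, the left side is a model with 16 joint clusters. The right side is a model with 8, whose proportions are proportional to $3^{-|x|}$ and whose confusion columns are $(0.45,0.55)$ and $(0.85,0.15)$. Both satisfy Assumptions 1 and 2, and no procedure can tell them apart.

### 3.2 Recovery of the Joint Clusters and Their Number

The first result is deterministic. It applies to any table close to (1), whatever the dependence between entities.

**Theorem 1 (Recovery from a perturbed table).** *Let Assumptions 1–3 hold and $\pi_0\le\pi_{\min}$. There is a constant $C$, depending only on $V$, with the following property. Put*
$$\Gamma=\Big(\frac{q^{\,J_2+\log\kappa}}{\pi_0\gamma}\Big)^{C},\qquad\omega=2^{-2^{J_2}}+\|\widehat T-T\|.$$
*If $J_1\ge\{q(\log\kappa)/\pi_0\}^C$ and $\omega\le\Gamma^{-2}$, then Algorithm 1 returns $\widehat K=K$, $\widehat{\mathcal C}=\mathcal C$, and*
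$$\|\widehat\pi-\pi\|+\max_v\|\widehat Q_v-Q_v\|\le\Gamma\omega .$$

Let $\mathcal E^*$ be the error probability of the best rule for predicting $z(i)$ from $y_i$ when all parameters are known.

**Theorem 2 (Sample size and clustering accuracy).** *Let Assumptions 1–3 hold and let the entities be independent. Let $\varepsilon,\alpha\in(0,1)$ and*
$$L\ge\max(3,\,q,\,1/\pi_{\min},\,1/\gamma,\,1/\varepsilon,\,1/\alpha),\qquad m=\log\kappa+\log\log L .$$
*There are $C_1,C_2$, depending only on $V$, such that the following holds. Take $\pi_0=1/L$, $J_1=\lceil(L\log\kappa)^{C_1}\rceil$ and $J_2=\lceil C_1m\rceil$. Then Algorithm 1 uses at most $(L\log\kappa)^{C_2}$ operations on $\widehat T$. If*
$$n\ge(Lq^{m})^{C_2},$$
*then, with probability at least $1-\alpha$, it recovers $K$ and $\mathcal C$ exactly, estimates $\pi$ and every $Q_v$ within $\varepsilon$, and misclassifies at most a fraction $\mathcal E^*+\varepsilon$ of the entities.*

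Let $r_v=\max_a\{1-Q_v(a,a)\}$ be the error rate of view $v$. The element of $\mathcal C$ nearest to $y_i$ is correct unless two views err, so $\mathcal E^*\le\sum_{u<v}r_ur_v$. The raw label combinations have an error of first order in the rates.

### 3.3 The Size of the Gap

Let $A$ be a box with more than one cell, and put $\nu_A=1+\sum_v(|A_v|-1)$. The set $\mathcal C\cap A$ is a *saturated orthogonal array* if it has $\nu_A$ elements and, for all $u\ne v$, covers the cells of $A_u\times A_v$ equally often. It is *isolated* if no element of $\mathcal C$ outside $A$ uses a label from a side $A_v$ with $|A_v|\ge2$.

**Theorem 3 (The gap for random proportions).** *Let Assumption 1 hold. If $\mathcal C$ contains an isolated saturated orthogonal array, then $\gamma=0$ for all $\pi$. Otherwise, let $\pi_x\propto w_x$, where the $w_x\in(0,1]$ are independent with densities bounded by $\beta$. Then, for every $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
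$$\min(\gamma,\pi_{\min})\ge\{\alpha/(\beta K)\}^{C}.$$

This includes small random perturbations of arbitrary proportions. Combining Theorems 2 and 3 gives the following.

**Corollary 1.** *Fix $V,\kappa,\varepsilon,\alpha$ and let $\beta\le K^{O(1)}$. Let $\mathcal C$ satisfy Assumption 1 and contain no isolated saturated orthogonal array. Draw $\pi$ as in Theorem 3, and take any confusion matrices satisfying Assumption 2. Then the conclusions of Theorem 2 hold with probability at least $1-2\alpha$, using $n=K^{O(\log\log K)}$ independent entities and $K^{O(1)}$ operations on their table.*

The corollary covers Reed–Solomon configurations with $K=q^{V-2}$ and $q\ge V\ge4$. There every two labels from different views occur together, so an isolated array would be all of $\mathcal C$. But $q^{V-2}>1+V(q-1)$.

## 4. Discussion

Under Assumptions 1–3 and conditional independence, no view has to be clustered consistently. The contingency table determines the joint clusters and the biases of the views, and they can be computed by matrix powers and eigendecompositions.

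Several questions remain. The sample size is not quite polynomial, because each of the $O(\log\log K)$ undamped sweeps may amplify the noise by a power of $q$. We do not know whether this loss, or the factor $q^{O(\log\kappa)}$, is necessary. The exponents depend on $V$ and have not been optimized, and we report no numerical experiments. Finally, the method does not cover clusters that differ in only one or two views, and in particular the case $V=2$.

## References

Allman, E. S., Matias, C. & Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* **37**, 3099–3132.

Bhatia, R. (1997). *Matrix Analysis*. Springer.

Bürgisser, P., Garg, A., Oliveira, R., Walter, M. & Wigderson, A. (2018). Alternating minimization, scaling algorithms, and the null-cone problem from invariant theory. *Proc. ITCS*.

Carmichael, I. (2020). Learning sparsity and block diagonal structure in multi-view mixture models. arXiv:2012.15313.

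Chizat, L., Peyré, G., Schmitzer, B. & Vialard, F.-X. (2018). Scaling algorithms for unbalanced optimal transport problems. *Math. Comp.* **87**, 2563–2609.

Dawid, A. P. & Skene, A. M. (1979). Maximum likelihood estimation of observer error-rates using the EM algorithm. *Appl. Statist.* **28**, 20–28.

Franz, M. (2002). Moment polytopes of projective G-varieties and tensor products of symmetric group representations. *J. Lie Theory* **12**, 539–549.

Gao, L. L., Bien, J. & Witten, D. (2020). Are clusterings of multiple data views independent? *Biostatistics* **21**, 692–708.

Gao, S., Lubberts, Z. & Pensky, M. (2026). KRAFTY: Khatri-Rao framework for joint cluster recovery. arXiv:2603.04608.

Gu, Y. & Xu, G. (2019). Learning attribute patterns in high-dimensional structured latent attribute models. arXiv:1904.04378.

Johnston, N., Lovitz, B. & Vijayaraghavan, A. (2023). Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond. *Proc. FOCS*.

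Kempf, G. & Ness, L. (1979). The length of vectors in representation spaces. *Lecture Notes in Math.* **732**, 233–243.

Kruskal, J. B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra Appl.* **18**, 95–138.

Kubo, F. & Ando, T. (1980). Means of positive linear operators. *Math. Ann.* **246**, 205–224.

Leurgans, S. E., Ross, R. T. & Abel, R. B. (1993). A decomposition for three-way arrays. *SIAM J. Matrix Anal. Appl.* **14**, 1064–1083.

Lovitz, B. & Petrov, F. (2023). A generalization of Kruskal's theorem on tensor decomposition. *Forum Math. Sigma* **11**. arXiv:2103.15633.

MacWilliams, J. (1963). A theorem on the distribution of weights in a systematic code. *Bell Syst. Tech. J.* **42**, 79–94.

Ribot, Á., Horobet, E., Seigal, A. & Turatti, E. T. (2024). Decomposing tensors via rank-one approximations. arXiv:2411.15935.

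Sivan, S. (2026). Polynomial-time tensor decomposition under the Kruskal condition and the Lovitz–Petrov generalization. arXiv:2609.13693.

Verstraete, F., Dehaene, J. & De Moor, B. (2003). Normal forms and entanglement measures for multipartite quantum states. *Phys. Rev. A* **68**, 012103.

Wiesel, A. (2012). Geodesic convexity and covariance estimation. *IEEE Trans. Signal Process.* **60**, 6182–6189.

Zhang, Y., Chen, X., Zhou, D. & Jordan, M. I. (2016). Spectral methods meet EM: a provably optimal algorithm for crowdsourcing. *J. Mach. Learn. Res.* **17**.

## Appendix. Proofs

### A.1 Two lemmas

**Lemma 1.** *Let Assumption 1 hold.*

*(a) If $\psi$ is supported on $\mathcal C$ and all but at most one of the $X_u$, $u\ne v$, are diagonal, then $\Phi_v(\psi,X)$ is diagonal. Its entry $(a,a)$ is $\sum_{x:\,x_v=a}\psi_x^2\prod_{u\ne v}X_u(x_u,x_u)$.*

*(b) If the $X_u$, $u\neq v$, are positive definite with $\Delta(X_u)\le d\le1/(4V)$, then $\Delta\{\Phi_v(\pi,X)\}\le2V^2d^2$.*

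*Proof.* (a) Entry $(a,a')$ is the sum of $\psi_x\psi_{x'}\prod_{u\ne v}X_u(x_u,x'_u)$ over $x_v=a$ and $x'_v=a'$. In a nonzero term, $x$ and $x'$ differ in at most two views, so $x=x'$.

(b) Write $X_u=D_u(I+E_u)D_u$, where $D_u$ is positive diagonal and $I+E_u$ has eigenvalues in $[e^{-d},e^d]$. Put $D_v=I$, $\psi=D\pi$ and $P=\psi_{(v)}\psi_{(v)}^\top$. By (a), $P$ is positive definite, since every label occurs. Also $\Phi:=\Phi_v(\pi,X)\succeq e^{-1/4}P$.

Expand $\bigotimes_{u\ne v}(I+E_u)$, and let $Z$ be the sum of the terms with at least two factors $E_u$. Then
$$\|Z\|\le e^{(V-1)d}-1-(V-1)(e^d-1)\le V^2d^2 .$$
By (a), $\Phi-\psi_{(v)}Z\psi_{(v)}^\top$ is diagonal. It lies between $(1-c)\Phi$ and $(1+c)\Phi$, where $c=e^{1/4}V^2d^2<0.1$. Finally, $-\log(1-c)\le2V^2d^2$. ∎

**Lemma 2.** *Under Assumption 2, for positive definite $W$ and $0\le\theta\le1$,*
$$\Delta(Q_v^\top W^\theta Q_v)\le\theta\,\Delta(Q_v^\top WQ_v)+2(1-\theta)\log\kappa .$$

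*Proof.* The mean $A\#_\theta B=A^{1/2}(A^{-1/2}BA^{-1/2})^\theta A^{1/2}$ is monotone in both arguments and commutes with invertible congruences (Kubo & Ando, 1980). Hence
$$Q_v^\top W^\theta Q_v=(Q_v^\top Q_v)\,\#_\theta\,(Q_v^\top WQ_v).$$
The first argument lies between $\kappa^{-2}I$ and $\kappa^2I$. If the second lies between $e^{-d}D$ and $e^dD$, then the mean lies between $c^{-1}D^\theta$ and $cD^\theta$, where $c=\kappa^{2(1-\theta)}e^{\theta d}$. ∎

### A.2 Proof of Theorem 1

In this proof, $\Gamma$ denotes a quantity of the form in the theorem, and $\Theta$ one of the form $\{q(\log\kappa)/\pi_0\}^C$. Their exponents are enlarged a number of times that depends only on $V$. Taking the constant in the theorem large enough, we may assume that $\omega$ is smaller than every $1/\Gamma$ that appears. Put $\eta=\|\widehat T-T\|$ and
$$d_v(H)=\Delta(Q_v^\top H_vQ_v),\qquad d(H)=\max_vd_v(H).$$

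**The effect of one update.** By Lemma 1(a), the smallest singular value of $T_{(v)}$ is at least $\kappa^{-V}\pi_0$. Therefore
$$\widehat T_{(v)}\widehat T_{(v)}^\top\succeq\lambda_0I,\qquad\lambda_0=\kappa^{-2V}\pi_0^2/4.\tag{A1}$$
Suppose that all eigenvalues of the $H_u$ lie in $[1/\Gamma,\Gamma]$. Then $\Phi_v(\widehat T,H)$ lies between $e^{-\Gamma\eta}\Phi_v(T,H)$ and $e^{\Gamma\eta}\Phi_v(T,H)$, with a larger $\Gamma$. Moreover,
$$Q_v^\top\Phi_v(T,H)^{-1}Q_v=\Phi_v(\pi,Q^\top HQ)^{-1}.$$
If $d(H)\le1/(4V)$, Lemmas 1(b) and 2 show that replacing $H_v$ by $\Phi_v(\widehat T,H)^{-\theta}$ gives
$$d_v^{\rm new}\le2V^2d(H)^2+\Gamma\eta+2(1-\theta)\log\kappa.\tag{A2}$$

**Convergence of Step 1.** Let $\mathcal S=\{H:\mathcal L(H)\le2Vq/\zeta\}$. This set contains $I$. It also contains $H^\circ=(QQ^\top)^{-1}$. Indeed, $\|Q^{-1}\widehat T\|^2\le2$, and $\operatorname{tr}\{(Q_vQ_v^\top)^\zeta\}\le K_v$ by concavity, because $\|Q_v\|_F^2\le K_v$.

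For $H\in\mathcal S$, the penalty in (3) bounds the eigenvalues of each $H_v$ from below. The first term and (A1) then bound them from above:
$$(2Vq)^{-1/\zeta}\le\lambda(H_v)\le\frac{2Vq}{\zeta\lambda_0}(2Vq)^{(V-1)/\zeta}.\tag{A3}$$
Thus $\mathcal S$ is compact, and $\mathcal L$ has a minimizer $H^*$. On $\mathcal S$, these eigenvalues lie in $[1/\Gamma,\Gamma]$, their $\zeta$th powers lie in $[1/\Theta,\Theta]$, and their logarithms lie in $[-\Theta,\Theta]$.

Any two positive definite tuples are joined by a path $H(t)=H^{1/2}e^{tX}H^{1/2}$, $0\le t\le1$, with $X$ symmetric. Along it, the first term of (3) is a nonnegative combination of exponentials $e^{ts}$ with $s^2\le V\|X\|_F^2$.

For the penalty, note that $H_v(t)$ has the same eigenvalues $\lambda_j$ as $P=e^{tX_v/2}H_ve^{tX_v/2}$, and that $\dot P=(X_vP+PX_v)/2$. So the derivative of $\zeta^{-1}\operatorname{tr}(P^{-\zeta})$ is $-\operatorname{tr}(P^{-\zeta}X_v)$. In an eigenbasis of $P$, the derivative of a matrix function multiplies the entries of $\dot P$ by divided differences (Bhatia, 1997, §V.3). The second derivative is therefore
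$$\sum_{j,k}X_v(j,k)^2\,\frac{\lambda_j+\lambda_k}{2}\,\frac{\lambda_k^{-\zeta}-\lambda_j^{-\zeta}}{\lambda_j-\lambda_k}=\sum_{j,k}X_v(j,k)^2\,\zeta\,\bar\lambda_{jk}^{-\zeta}\,s_{jk}\coth s_{jk}.$$
Here $s_{jk}=\frac12\log(\lambda_j/\lambda_k)$, the number $\bar\lambda_{jk}$ lies between $\lambda_j$ and $\lambda_k$, and ties are read by continuity. Since $1\le s\coth s\le1+|s|$, the function $\mathcal L\{H(t)\}$ is convex, and
$$\|X\|_F^2/\Theta\le\frac{d^2}{dt^2}\mathcal L\{H(t)\}\le\Theta\|X\|_F^2\qquad\text{whenever }H(t)\in\mathcal S.\tag{A4}$$

Take $H\in\mathcal S$, let $X$ lead from $H$ to $H^*$, and put $G=\mathcal L(H)-\mathcal L(H^*)$. The path stays in $\mathcal S$ and has derivative zero at $H^*$, so (A4) gives $\|X\|_F^2\le2\Theta G$. By convexity, its derivative at $H$ is at most $-G$. Hence, for some $v$, moving only $H_v$ in direction $X_v$ has initial derivative at most $-G/V$. This one-view path remains in $\mathcal S$ up to its minimum, and there its second derivative is at most $2\Theta^2G$. The best update (4) therefore lowers $\mathcal L$ by at least $G/(4V^2\Theta^2)$.

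It follows that the iteration of Step 1 converges to $H^*$ from every starting point in $\mathcal S$. Put $d_0=1/(16V^2)$. After $J_1$ updates from $I$, we have $\|X\|_F\le d_0$, and so $d(H)\le d(H^*)+d_0$.

**The location of the minimizer.** Consider the same iteration started from $H^\circ$, for which $d(H^\circ)=0$. It stays in $\mathcal S$, so (A2) applies with $1-\theta\le\zeta$. If $d(H)\le d_0$ before an update, then
$$d_v^{\rm new}\le d_0/8+\Gamma\eta+d_0/2\le d_0 .$$
Passing to the limit gives $d(H^*)\le d_0$. Hence the actual Step 1 ends with $d(H)\le1/(8V^2)$.

**Step 2.** We first bound the eigenvalues. The first sweep has $V$ updates, so (A1) and (A3) keep them in a range $[1/\Gamma,\Gamma]$. After any update (2), the quantity $\langle\widehat T,H\widehat T\rangle$ equals some $K_v\le q$. It also equals $\operatorname{tr}\{H_u\Phi_u(\widehat T,H)\}$ for every $u$. Thus every update after the first satisfies $H_u^{\rm new}\succeq H_u/q$.

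Between consecutive updates of view $v$, the matrix $\Phi_v(\widehat T,H)$ therefore falls by a factor of at most $q^{V-1}$. From the second sweep onward, this gives $H_v^{\rm new}\preceq q^{V-1}H_v$. Since $\Gamma$ includes a power of $q^{J_2}$, all eigenvalues lie in one range $[1/\Gamma,\Gamma]$ throughout Step 2.

Now apply (A2) with $\theta=1$. Put $a_v=4V^2d_v$ and $a=\max_va_v$, so that initially $a\le1/2$. Each update gives $a_v^{\rm new}\le(a^2+b)/2\le\max(a^2,b)$, where $b=8V^2\Gamma\eta\le1/2$. By induction, $a\le\max(2^{-2^j},b)$ after $j$ sweeps. Step 2 thus ends with $d(H)\le\Gamma\omega$.

Consequently there are positive diagonal $D_v$ and orthogonal $O_v$ such that
$$\|H_v^{1/2}Q_vD_v^{-1}-O_v\|\le\Gamma\omega,\qquad\|D_v^{\pm1}\|\le\Gamma.\tag{A5}$$
Put $\psi=D\pi/\|D\pi\|$. Then $\psi_x\ge1/\Gamma$ on $\mathcal C$, and $\|R-O\psi\|\le\delta$ for some $\delta=\Gamma\omega$.

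**Step 3.** Use the columns of $O_v$ as coordinates in view $v$. The matrices $Y$ still form an orthonormal basis. For a set $B$ of labels in one view, let $\Pi_B$ be its coordinate projector. We maintain partitions of the label sets, with one part $B$ for each current projector $\widehat\Pi_B$, such that $\operatorname{rank}\widehat\Pi_B=|B|$. Put
$$\sigma^2=\sum_B\|(I-\Pi_B)\widehat\Pi_B\|_F^2,$$
summing over all views. Equality of ranks gives $\|\widehat\Pi_B-\Pi_B\|\le\sigma$. Initially $\sigma=0$. We show that, while $\sigma^2\le\delta$, one split increases $\sigma^2$ by at most $\Gamma\delta^2$, with $\Gamma$ independent of the round.

For a candidate, let $X^0,M^0$ be given by (5) with $\psi$ and the coordinate projectors in place of $R$ and $\widehat\Pi$. Both are diagonal by Lemma 1(a). All matrices in (5) have norm at most one, so $X$ and $M$ are within $C(\sigma+\delta)$ of $X^0$ and $M^0$.

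In the formula for $M$, replace $R$ by $\psi$ and expand each matrix argument around its diagonal counterpart. The terms with at most one error factor are diagonal by Lemma 1(a). Hence
$$M=\Lambda+E,\qquad\Lambda\text{ diagonal},\qquad\|E\|\le C(\delta+\sigma^2)\le C\delta.\tag{A6}$$
Let $B$ be the candidate's part in view $v$. Apply Weyl's inequality to $\widehat\Pi_B(M+3I)\widehat\Pi_B$. It shows that the ordered eigenvalues defining the score are within $C(\sigma+\delta)$ of the ordered entries of $\Lambda$ on $B$, and also of those of $M^0$.

We next exhibit a candidate with a large score. The current partitions form a coarsening, and $\psi^2$ is a reweighting allowed in (6). So there are an occupied box $A$ and views $u\ne v$ for which the $A_u\times A_v$ matrix
$$W(b,a)=\sum_{x\in A:\,x_u=b,\,x_v=a}\psi_x^2$$
has two entries differing by at least $\gamma\min_{\mathcal C}\psi_x^2$. Two entries in a common row or column differ by at least half of this. Exchanging $u$ and $v$ if necessary, there are $a,a'\in A_v$ whose coordinate vectors satisfy $\|W(e_a-e_{a'})\|\ge1/\Gamma$.

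On $A_v$, the diagonal of $M^0$ is $W^\top W$ applied to the diagonal of $Y$. Summing over the basis,
$$\sum_Y\{M^0(a,a)-M^0(a',a')\}^2=\|W^\top W(e_a-e_{a'})\|^2\ge\tfrac12\|W(e_a-e_{a'})\|^4 .$$
There are at most $q^2$ matrices $Y$ and at most $q$ eigenvalues. So the highest score is at least $1/\Gamma$.

For the selected candidate, split $B=B_1\cup B_2$ at the corresponding place in the ordered entries of $\Lambda$. Let $f$ be a unit eigenvector, with eigenvalue $\lambda$, in the new subspace assigned to $B_1$. Then $|\Lambda(a,a)-\lambda|\ge1/(2\Gamma)$ for $a\in B_2$. The residual
$$h=(M-\lambda I)f=(I-\widehat\Pi_B)M\widehat\Pi_Bf$$
has norm at most $C(\sigma+\delta)$, because $(I-\Pi_B)\Lambda\Pi_B=0$. Since $\widehat\Pi_Bh=0$, we get $\|\Pi_Bh\|\le\sigma\|h\|\le C\delta$. By (A6),
$$(\Lambda-\lambda I)\Pi_{B_2}f=\Pi_{B_2}(h-Ef),$$
and therefore $\|\Pi_{B_2}f\|\le\Gamma\delta$. The same holds with $B_1$ and $B_2$ exchanged. By orthogonality, the increase in $\sigma^2$ is exactly
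$$\|\Pi_{B_2}\widehat\Pi_{B_1}\|_F^2+\|\Pi_{B_1}\widehat\Pi_{B_2}\|_F^2\le\Gamma\delta^2 .$$

There are fewer than $Vq$ splits, and $Vq\Gamma\delta^2\le\delta$. The induction thus runs to the end and gives $\sigma\le\Gamma\omega$.

**Step 4.** Each final line contains a unit vector $o$ within $\Gamma\omega$ of its column $O_v(:,a)$. By (A5), the vector $D_v(a,a)H_v^{-1/2}o$ is within $\Gamma\omega$ of $Q_v(:,a)$, whose entries sum to one. Hence $\|\widehat Q_v-Q_v\|\le\Gamma\omega$. Assumption 2 now gives $\|\widehat\pi-\pi\|\le\Gamma\omega<\pi_0/2$, so thresholding returns $\mathcal C$. ∎

### A.3 Proof of Theorem 2

The empirical table of the pairs $(z(i),y_i)$ has at most $N^2$ cells, and its expected squared Euclidean error is at most $1/n$. With probability at least $1-\alpha$, its $\ell_1$ error is therefore at most $\eta=N(n\alpha)^{-1/2}$. On this event $\|\widehat T-T\|\le\eta$. Also, for every rule predicting $z(i)$ from $y_i$, the misclassified fraction is within $\eta$ of the error probability.

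The quantity $\Gamma$ of Theorem 1 is at most $(L^2q^{(C_1+2)m})^C$. Since $q\le L$ and $\log L\le e^m$, we have $\log\Gamma\le C(C_1+4)me^m$, whereas $2^{J_2}\ge2^{C_1m}$. Choosing $C_1$ and then $C_2$ large enough, we obtain the required $J_1$ and $\omega\le\Gamma^{-2}L^{-C}$ for any prescribed $C$. Theorem 1 gives exact recovery, with parameter errors at most $L^{-C}$.

Each joint probability $\pi_x\prod_vQ_v(y_v,x_v)$ is then estimated within $\varepsilon/(4N)$. Maximizing the estimates loses at most $\varepsilon/(2N)$ for each of the $N$ values of $y$. The error probability of the rule in Step 5 is thus at most $\mathcal E^*+\varepsilon/2$, and $\eta\le\varepsilon/2$. ∎

### A.4 Proof of Theorem 3

For an occupied box $A$, let $F$ be the following matrix, with rows indexed by $\mathcal C\cap A$. Its $\nu_A$ columns are the constant 1 and, for each $v$, a basis of the mean-zero functions of $x_v$, orthonormal under the uniform distribution on $A_v$. Every row has squared norm $\nu_A$.

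Suppose that $\mathcal C\cap A$ is an isolated saturated orthogonal array. Then $F$ is square with $F^\top F=\nu_AI$, so $-2\log\pi_x$ has the form $\sum_v\ell_v(x_v)$ on the array. This choice makes $p_A$ uniform. Take the coarsening whose parts are the sides of $A$ and singletons. Its other occupied boxes are single cells, so $\gamma=0$.

Now suppose that there is no such array. In this proof, $\Theta$ denotes a quantity of the form $(\beta K/\alpha)^C$. With probability at least $1-\alpha/2$, all $w_x\ge\alpha/(2\beta K)$, and then $\pi_{\min}\ge1/\Theta$. We work on this event. It suffices to show that its intersection with $\{\gamma<\delta\}$ has probability at most $\Theta\delta$ whenever $\delta\le1/\Theta$.

If $\gamma<\delta$, there are a coarsening and functions $\ell_v$ for which every occupied box has all two-view marginals entrywise within $\delta$ of uniform. Centre $\ell_v$ on each part, and write
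$$p_A(x)=w_x^2\exp\Big\{c_A+\sum_v\ell_v(x_v)\Big\}.\tag{A7}$$

**The parameters are bounded.** Take logarithms in (A7), and then the expectation under $p_A$ given $x_v=a$. This event has probability at least $1/(2q)$, so the conditional mean of $\log p_A$ lies in $[-\log(2qK),0]$. Each other label is conditionally within $4q^2\delta$ of uniform in $\ell_1$. Hence
$$|c_A+\ell_v(a)|\le\log\Theta+4Vq^2\delta\max|\ell| .$$
Averaging over $a\in A_v$ gives the same bound for $|c_A|$. For small $\delta$ it follows that all $|c_A|$ and $|\ell_v(a)|$ are at most $\log\Theta$, with a larger $\Theta$.

**Large boxes are unlikely.** Fix a box whose two longest sides have sizes $q_1\ge q_2>2V$. Round its at most $2Vq_1$ parameters in (A7) to multiples of $\delta$. This leaves at most $(\Theta/\delta)^{2Vq_1}$ possibilities.

With the rounded parameters, each of the $q_1q_2$ marginal sums for the two longest sides must be within $C\delta$ of $1/(q_1q_2)$. These sums involve disjoint sets of weights. An empty sum cannot meet the requirement. In a nonempty sum, fixing all but one weight confines that weight to an interval of length $\Theta\delta$. So the box satisfies the requirements with probability at most
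$$(\Theta/\delta)^{2Vq_1}(\Theta\delta)^{(2V+1)q_1}.$$
At most $q^{Vq_1}$ boxes have longest side $q_1$. The total probability is therefore at most $\sum_{q_1\ge1}(\Theta\delta)^{q_1}\le2\Theta\delta$, after enlarging $\Theta$.

We may thus assume that every occupied box has $q_2\le2V$. By Assumption 1, its joint clusters are determined by their labels on the $V-2$ shortest sides. All its labels occur, because its marginals are nearly uniform. Hence $q_1\le|\mathcal C\cap A|\le(2V)^{V-2}$. There are at most $q^C$ boxes of this bounded size.

**Small boxes have more constraints than parameters.** Let $\varrho_A$ be the rank of the zero-one matrix taking $p_A$ to its two-view marginals. It is the dimension of the span of all functions of two labels on $\mathcal C\cap A$. Near-uniformity gives
$$\|F^\top\operatorname{diag}(p_A)F-I\|\le Vq^4\delta,\tag{A8}$$
so $\varrho_A\ge\operatorname{rank}F=\nu_A$.

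Choose an occupied box $A$ with more than one cell, and suppose first that $\varrho_A=\nu_A$. Then the column space of $F$ contains all functions of two labels, so it is closed under products. It also contains the constants and separates points. It therefore contains all functions, and $F$ is square.

By (A8), the squared row norms $\nu_Ap_A(x)$ of $\operatorname{diag}(p_A)^{1/2}F$ are within $Vq^4\delta$ of one. For $u\ne v$, the numbers of joint clusters over the cells of $A_u\times A_v$ are then integers within $1/4$ of a common value, so they are equal. Thus $\mathcal C\cap A$ is a saturated orthogonal array. It is not isolated, so another occupied box $A'$ shares with $A$ a side of size at least two. The two boxes together have at most $\nu_A+\nu_{A'}-1$ free parameters in (A7), while $\varrho_A+\varrho_{A'}\ge\nu_A+\nu_{A'}$.

If instead $\varrho_A>\nu_A$, we use $A$ alone, which has $\nu_A$ free parameters. In both cases we have one or two small boxes, containing $k\le C$ joint clusters, whose total rank $\varrho$ exceeds their number $s$ of free parameters.

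Fix such a family, and a nonsingular $\varrho\times\varrho$ submatrix of its constraints. Record the remaining $k-\varrho$ coordinates of the distributions $p_A$, together with the $s$ parameters, all rounded to multiples of $\delta$. There are at most $(\Theta/\delta)^{k-1}$ records. The linear system has bounded size, so a record determines the distributions within $C\delta$. By (A7), it determines the $k$ weights within $\Theta\delta$. The family thus satisfies the requirements with probability at most $(\Theta/\delta)^{k-1}(\beta\Theta\delta)^k$, which is again of the form $\Theta\delta$.

A union bound over the at most $q^C$ families, and the choice $\delta=\alpha/(2\Theta)$, complete the proof. ∎
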